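# Observers need fewer states than models: the minimal dimension of state estimators for the single particle battery model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers for lithium-ion batteries are usually obtained by reducing the diffusion partial differential equations (PDE) to an accurate finite-dimensional model and then adding an output injection. We show that, at high accuracy, this route cannot give the smallest observer. We consider the two-electrode single particle model with known constant parameters and a known quantity of lithium. The open circuit voltages are Lipschitz and monotone, and at least one has slopes bounded away from zero. We construct a globally convergent observer with $O(\log(1/\varepsilon))$ states. For all currents of bounded amplitude, it estimates within $\varepsilon$ the state of charge, both surface concentrations and the concentrations in any fixed inner core of the particles, provided the voltage noise is at most a small fixed multiple of $\varepsilon$. When the two diffusion times differ, this order is optimal among nonlinear estimators that tolerate such noise. In contrast, a model that predicts the surface concentrations within $\varepsilon$ from the current alone needs at least a constant times $\log^2(1/\varepsilon)$ states. The design is explicit and involves no matrix inequality. Its convergence rate and its bounds on the noise gains are independent of its dimension.

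## I. Introduction

A battery management system needs the state of charge (SOC) of the cell. It also needs the lithium concentrations at the surface of the electrode particles, which set the electrode potentials and thus the admissible currents. These variables obey diffusion PDEs and must be inferred from the current and the voltage by an algorithm with few states.

Two approaches are common for the single particle model (SPM). The first discretizes the PDEs and designs an observer for the resulting model, see e.g., [1]–[4]. Convergence is then established with respect to the discretized model, often subject to a matrix inequality. The second designs an observer that is itself a PDE, after simplifying one of the electrodes and inverting the voltage map [5], [6]. Finite-dimensional observers and controllers also exist for stabilizing linear parabolic PDEs, e.g., [7], [8], but these works do not determine the dimension required for a given estimation accuracy.

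Our starting point is the work of Khalil, Postoyan and Raël [1]. They note that a faithful model has many states, and that its observer inherits them. They therefore correct the outputs of a small model so that these become asymptotically exact for constant currents. Their experiments show gains for varying currents as well, but no error bound is proved in that case. Shakib, Khalil and Postoyan [9] later designed low-dimensional observers for stable linear systems and given classes of inputs, and left output nonlinearities and batteries for future work. The question behind both works is how many states an observer needs to follow the PDEs within $\varepsilon$ for *every* bounded current.

We answer this question up to constant factors, for the SPM with known constant parameters and monotone open circuit voltages (OCV), as specified in Section II.

- We construct an observer of dimension at most $3n+2$ whose error with respect to the PDEs is $O(e^{-cn})$, up to a decaying transient and terms proportional to the sensor errors (Theorem 2). It estimates the SOC, both surface concentrations and the concentrations in a fixed inner core.
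- If the two diffusion times differ, any estimator of the surface concentrations that tolerates voltage noise proportional to $\varepsilon$ needs at least $c\log(1/\varepsilon)$ states (Theorem 3(i)). This covers nonlinear, time-varying estimators with locally Lipschitz dynamics.
- At least $c\log^2(1/\varepsilon)$ states are needed if the voltage is not used, if its noise is a large multiple of $\varepsilon$, or if the entire radial profile is requested (Theorem 3(ii)–(iii)).

Hence, for small $\varepsilon$, a minimal observer cannot contain an $\varepsilon$-accurate model of the cell. The reason is that the costly part of a model is the thin boundary layer created by fast variations of the current. Both electrodes carry the same current, so their boundary layers contribute essentially one scalar signal to the two surface concentrations. The observer reads this signal from the voltage and does not simulate it.

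Several ingredients are classical. It has been known since Luenberger [10] that a functional observer may be smaller than the plant. The order $\log^2(1/\varepsilon)$ for linear models reflects the root-exponential rate of rational approximation of the square root [11], which also underlies optimal grids [12]. We prove the version for nonlinear estimators that our comparison requires. Our correction uses modal coordinates, see e.g., [13], and moment matching [14], [15], and we analyze it with Hermite's contour formula [16]. The lower bounds use the Borsuk–Ulam theorem as in [17], and biorthogonal families as in [18]. To our knowledge, the geometric rate for observers, its optimality and the resulting gap between observers and models are new.

Section II presents the model and Section III the correction of its concentrations. The observer is designed in Section IV, and the lower bounds are proved in Section V. Section VI discusses the cell of [1], and Section VII concludes.

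**Notation.** The Laplace variable is $p$, and $\mathcal Lf$ is the Laplace transform of $f$. Signals are measurable, and $\|\cdot\|_\infty$ is the supremum norm. For a vector $a$, $|a|_1:=\sum|a_k|$. A transfer function $G$ is identified with its convolution operator with zero initial condition. We write $\|G\|_1$ for the $L^1$ norm of its impulse response plus the modulus of its feedthrough. This norm is submultiplicative, and $\|Gu\|_\infty\le\|G\|_1\|u\|_\infty$. If $G$ is stable, proper and rational of degree at most $k$, then

$$\|G\|_1\le(2k+1)\sup_{\operatorname{Re}p=0}|G(p)|.\tag{1}$$

Indeed, the $L^1$ norm of the impulse response is at most twice the sum of the Hankel singular values, and each of these is at most the $H_\infty$ norm [19]. The positive constants $c$ and $C$ may change from line to line. They depend only on the numbers $\kappa$ and $r_0$ introduced below.

## II. Preliminaries on the single particle model

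We work under the modeling hypotheses of [1].

**Standing Assumption 1 (SA1).** Each electrode is represented by one spherical particle. The electrolyte dynamics is neglected. The parameters and the total quantity of lithium are constant and known. □

Let $\tau_s=R_s^2/D_s$ be the diffusion time of electrode $s$, where $R_s$ is the particle radius and $D_s$ the diffusivity. We number the electrodes so that $\tau_1\le\tau_2$ and take $\tau_2$ as the unit of time. We set

$$\kappa:=\sqrt{\tau_2/\tau_1}\ge1,\qquad b_1:=\kappa^2,\qquad b_2:=1,\qquad\gamma:=\kappa^2-1 .$$

Radii are scaled to $r\in[0,1]$. The concentration $c_s$ is replaced by $z_s:=(c_s-c_0^s)/(c_{100}^s-c_0^s)$, where $c_0^s$ and $c_{100}^s$ are its equilibrium values in the empty and in the full cell. With $u$ the normalized charging current, the SPM reads

$$\partial_tz_s=\frac{b_s}{r^2}\partial_r\big(r^2\partial_rz_s\big),\qquad\partial_rz_s(0,t)=0,\qquad\partial_rz_s(1,t)=\frac{u(t)}{3b_s},\tag{2}$$

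with continuous initial profiles. By SA1, both profiles have the same mean $\theta:=3\int_0^1z_sr^2dr$. This mean is the SOC, and $\dot\theta=u$.

The cell voltage in [1] is the difference of the two OCVs plus a known Lipschitz function of the current. Subtracting this function gives the output

$$y=U_1(z_1(1,t))+U_2(z_2(1,t))+v.\tag{3}$$

Here $U_s$ is the rescaled OCV, with a minus sign for the negative electrode. The noise $v$ includes any error made in the subtracted term.

**Assumption 1.** There are constants $0\le\ell_s\le L_s$ such that all difference quotients of $U_s:\mathbb R\to\mathbb R$ lie in $[\ell_s,L_s]$, and $\ell:=\ell_1+\ell_2>0$. We write $L:=L_1+L_2$. □

This is the slope condition of [1] with the physical signs imposed. One of the two OCVs may have flat parts.

We now recall the standard solution of (2). The transfer function from $u$ to $z_s(r,\cdot)$ is

$$F_s(r,p)=\frac{\sinh(rq)}{3b_s\,r\,D(q)},\qquad D(q):=q\cosh q-\sinh q,\qquad q:=\sqrt{p/b_s},\tag{4}$$

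see [1]. Let $\mu_k=k\pi+\arctan\mu_k$, $k\ge1$, be the positive roots of $\tan\mu=\mu$. They satisfy $\pi<\mu_{k+1}-\mu_k<3\pi/2$ and $\mu_k-(k+\frac12)\pi\to0$. Define

$$\Lambda_s:=\{b_s\mu_k^2:k\ge1\},\qquad\sigma:=\mu_1^2\approx20.19,\qquad G_s(r,p):=F_s(r,p)-\frac1p .$$

The eigenfunction expansion gives

$$z_s(r,\cdot)=\theta+G_s(r)u+z_s^0(r,\cdot),\qquad|z_s^0(r,t)|\le Ce^{-\sigma t}\|z_s(\cdot,0)-\theta(0)\|_\infty,\tag{5}$$

$$G_s(1,p)=\frac23\sum_{\lambda\in\Lambda_s}\frac1{p+\lambda}.\tag{6}$$

The bound on the free response $z_s^0$ follows from the maximum principle for $t\le1$ and from the expansion for $t\ge1$.

## III. Concentrations correction

As in [1], we keep the dynamics of a small model and modify only its output map. The correction is accurate inside the particles. At the surface, where no model of this size can be equally accurate, it is designed so that the errors of the two electrodes are tied to each other.

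### A. Main result

Fix $r_0\in[0,1)$ and an integer $n\ge4$. The interval $[n\pi,(n+1)\pi]$ contains at most two of the numbers $\sqrt\lambda$ with $\lambda\in\Lambda_1\cup\Lambda_2$. We can thus choose $\rho$ with $\sqrt\rho\in(n\pi,(n+1)\pi)$ and $|\sqrt\rho-\sqrt\lambda|\ge\pi/6$ for all these $\lambda$. The set of retained modes is

$$\mathcal R:=(\Lambda_1\cup\Lambda_2)\cap(0,\rho).$$

It contains $\mu_1^2,\dots,\mu_{n-1}^2$, and its cardinality $n_{\mathcal R}$ is at most $2n$.

Let $\bar s$ denote the electrode other than $s$. The corrected model and its error are

$$M_s(r,p):=\sum_{\lambda\in\mathcal R}\frac{K^s_\lambda(r)}{p+\lambda},\qquad H_s(r,p):=G_s(r,p)-M_s(r,p).\tag{7}$$

The correction coefficients $K^s_\lambda(r)$ are defined by two requirements: $H_s(r,\cdot)$ vanishes to order at least $n_{\mathcal R}-1$ at $p=0$, and it vanishes at $p=b_{\bar s}$. After multiplication by $\prod_{\mathcal R}(p+\lambda)$, this is a polynomial Hermite interpolation problem. The coefficients therefore exist, are unique, and are real and continuous in $r$.

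The first requirement extends the correction of [1] from constant to polynomial currents. The second one couples the electrodes. We abbreviate $H_s:=H_s(1,\cdot)$.

We also need the filters

$$\varphi(p):=\frac{n^2}{p+n^2-1},\qquad\psi:=\varphi^n,\qquad T:=\frac1{n^2}\sum_{j=1}^n\varphi^j=\frac{1-\psi}{p-1}.\tag{8}$$

**Theorem 1.** There is $n_0$, depending only on $\kappa$ and $r_0$, such that the following holds for $n\ge n_0$ and $s\in\{1,2\}$.

(i) $\|H_s(r)\|_1\le Ce^{-cn}$ for all $r\in[0,r_0]$.

(ii) $\|H_2-\kappa(1-\gamma T)H_1\|_1+\|\psi H_1\|_1\le Ce^{-cn}$.

(iii) $\big\|\frac p{p+\omega}H_1\big\|_1\le Cn\,\omega^{-1/2}$ for all $\omega\ge1$.

(iv) $\|M_s(r)\|_1\le C$ for all $r\in[0,r_0]\cup\{1\}$. □

Item (ii) is the key property. Up to an exponentially small term, the surface error of electrode 2 is the output of a filter of order $n$ driven by the surface error of electrode 1. Moreover, the low-pass filter $\psi$ almost annihilates the latter error, which will let us distinguish it from an SOC error.

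We factorize the errors in Section III.B, estimate the factors in Section III.C, and prove Theorem 1 in Section III.D.

### B. Factorization of the errors

Define

$$\Pi(p):=\prod_{\lambda\in\mathcal R}\frac p{p+\lambda},\qquad\Pi_s(p):=\frac{p-b_{\bar s}}p\,\Pi(p),\qquad S_s(r,p):=\frac{H_s(r,p)}{\Pi_s(p)},\tag{9}$$

and $S_s:=S_s(1,\cdot)$. The zeros of $\Pi_s$ are the interpolation nodes, and its poles are the retained poles. Hence $S_s(r,\cdot)$ can only have poles at the points $-\lambda$ with $\lambda\in\Lambda_s$ and $\lambda>\rho$.

**Lemma 1.** We have

$$S_s(p)=\frac23\sum_{\lambda\in\Lambda_s,\ \lambda>\rho}\frac1{\Pi_s(-\lambda)}\,\frac1{p+\lambda},\qquad0<\frac1{\Pi_s(-\lambda)}<1,\tag{10}$$

$$\|S_s\|_1\le C/n,\qquad\|\Pi_s\|_1\le Cn,\qquad\|\psi\Pi_s\|_1\le Ce^{-cn}.\tag{11}$$

□

**Proof.** The series (6) converges uniformly near the nodes, so we may interpolate it term by term. For $\lambda\in\mathcal R$, the function $1/(p+\lambda)$ is its own interpolant. For $\lambda>\rho$, its interpolant is $\big(1-\Pi_s(p)/\Pi_s(-\lambda)\big)/(p+\lambda)$, because this function is strictly proper, has only retained poles, and takes the required values. Since

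$$\frac1{\Pi_s(-\lambda)}=\frac\lambda{\lambda+b_{\bar s}}\prod_{\lambda'\in\mathcal R}\Big(1-\frac{\lambda'}\lambda\Big),$$

we obtain (10). It follows that $\|S_s\|_1\le\sum_{\lambda>\rho}1/\lambda\le C/n$.

Let $p$ be imaginary. The factor $(p-b_{\bar s})/(p+\sigma)$ of $\Pi_s$ has modulus at most $\kappa^2$, and each other factor has modulus at most $1$. Thus (1) gives $\|\Pi_s\|_1\le Cn$.

If $|p|\ge n^2$, then $|\psi(p)|\le(4/5)^n$. If $|p|\le n^2$, then $|\psi(p)|\le\psi(0)\le2$, and $|p/(p+\mu_k^2)|\le1/2$ for $n/2\le k\le n-1$. In both cases $|\psi\Pi_s|\le Ce^{-cn}$. The degree of $\psi\Pi_s$ is at most $3n$, so (1) yields the last bound. ■

### C. Contour estimates

Let $\Omega:=\{\xi\in\mathbb C:|\xi|\ge\rho,\ |\arg(-\xi)|\le\pi/4\}$. Its boundary $\Gamma$ consists of an arc and two rays, and we orient it with $\Omega$ on the right. Square roots are principal. Set

$$\Delta_s(\xi):=(\xi-b_s)F_s(1,\xi)-\tfrac13\big(1+\sqrt{\xi/b_s}\big).$$

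**Lemma 2.** For $n$ large and $r\in[0,r_0]$,

$$\int_\Gamma\Big(|F_s(r,\xi)|+\frac{|\Delta_s(\xi)|}{|\xi|}\Big)\frac{|d\xi|}{|\xi|\,|\Pi(\xi)|}\le Ce^{-cn}.\tag{12}$$

□

**Proof.** Let $\xi\in\Gamma$ and $q=\sqrt{\xi/b_s}$. On the arc, the choice of $\rho$ keeps $q$ at distance at least $\pi/(12\kappa)$ from the zeros of $\cosh$ when $n$ is large. On the rays, $\operatorname{Re}q=|q|\cos(3\pi/8)$ is large. Hence $|\cosh q|\ge ce^{\operatorname{Re}q}$ on $\Gamma$, and so $|D(q)|\ge c|q|e^{\operatorname{Re}q}$ for $n$ large.

We have $|\sinh(rq)|\le r|q|e^{r\operatorname{Re}q}$, and (4) gives $\Delta_s=-q(q+1)e^{-q}/(3D(q))$. The bracket in (12) is therefore at most

$$C\exp\big(-(1-r_0)\operatorname{Re}\sqrt\xi/\kappa\big).$$

Next, let $\lambda\in\mathcal R$ and $x:=\lambda/|\xi|\le1$. Then $|1+\lambda/\xi|^2\le1-\sqrt2x+x^2\le1-(\sqrt2-1)x$. Consequently,

$$|\Pi(\xi)|^{-1}\le\exp\Big(-\frac1{5|\xi|}\sum_{\lambda\in\mathcal R}\lambda\Big)\le1 .$$

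Since $\sum_{\mathcal R}\lambda\ge\pi^2\sum_{k<n}k^2\ge cn\rho$, the arc contributes at most $Ce^{-cn}$. The rays contribute at most $C\int_\rho^\infty e^{-c\sqrt x}\,dx/x\le Ce^{-cn}$. ■

**Lemma 3.** For $n$ large, $\|S_s(r)\|_1\le Ce^{-cn}$ for $r\in[0,r_0]$, and $\|S_2-\kappa S_1\|_1\le Ce^{-cn}$. □

**Proof.** For $\operatorname{Re}p\ge0$, let

$$\mathcal C[\Phi](p):=\frac1{2\pi i}\int_\Gamma\frac{\Phi(\xi)}{\xi-p}\,d\xi .$$

For $\xi\in\Gamma$, the impulse response of $1/(p-\xi)$ has $L^1$ norm $1/|\operatorname{Re}\xi|\le\sqrt2/|\xi|$. Thus

$$\|\mathcal C[\Phi]\|_1\le\int_\Gamma|\Phi(\xi)|\,\frac{|d\xi|}{|\xi|}.\tag{13}$$

By Cauchy's theorem, $\mathcal C[\Phi]=0$ whenever $\Phi$ is analytic on $\Omega$ and $O(1/|\xi|)$ there.

Let $r\in[0,r_0]\cup\{1\}$. The function $S_s(r,\cdot)$ is analytic on the closure of $\mathbb C\setminus\Omega$, and by (4) it is $O(|\xi|^{-1/2})$ at infinity in that set. Cauchy's formula gives $S_s(r)=\mathcal C[S_s(r)]$. The difference $F_s(r)/\Pi_s-S_s(r)=(M_s(r)+1/\xi)/\Pi_s$ is analytic on $\Omega$ and $O(1/|\xi|)$. Hence

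$$S_s(r)=\mathcal C[F_s(r)/\Pi_s].\tag{14}$$

As $|\Pi_s|\ge|\Pi|$ on $\Gamma$, the first claim follows from (12)–(14).

For the second claim, the choice of the nodes $b_{\bar s}$ ensures that

$$\Pi_*:=(\xi-b_1)\Pi_1=(\xi-b_2)\Pi_2 .$$

Because $\sqrt{\xi/b_2}=\kappa\sqrt{\xi/b_1}$, the square roots cancel in

$$\frac{F_2(1,\xi)}{\Pi_2}-\kappa\frac{F_1(1,\xi)}{\Pi_1}=\frac{1-\kappa}{3\Pi_*}+\frac{\Delta_2-\kappa\Delta_1}{\Pi_*}.$$

The first term on the right is analytic on $\Omega$ and $O(1/|\xi|)$. By (14), $S_2-\kappa S_1=\mathcal C[(\Delta_2-\kappa\Delta_1)/\Pi_*]$. Since $|\Pi_*|\ge|\xi||\Pi|$ on $\Gamma$, we conclude with (12) and (13). ■

### D. Proof of Theorem 1

Item (i) follows from $H_s(r)=\Pi_sS_s(r)$, (11) and Lemma 3.

For item (ii), (8) and (9) give $\gamma T\Pi_1=\gamma(1-\psi)\Pi/p=(1-\psi)(\Pi_1-\Pi_2)$. Therefore

$$H_2-\kappa(1-\gamma T)H_1=\Pi_2(S_2-\kappa S_1)+\kappa\psi(\Pi_2-\Pi_1)S_1,\qquad\psi H_1=\psi\Pi_1S_1 .$$

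Each term on the right-hand sides has norm at most $Ce^{-cn}$, by (11) and Lemma 3.

For item (iii), we use $\|p/(p+a)\|_1=2$ and $\|1/(p+a)\|_1=1/a$ for $a>0$. With (10), these give

$$\Big\|\frac p{p+\omega}S_1\Big\|_1\le\sum_{\lambda\in\Lambda_1}\frac2{\max\{\lambda,\omega\}}\le C\omega^{-1/2}.$$

It remains to multiply by $\|\Pi_1\|_1\le Cn$.

For item (iv), $\|H_s(r)\|_1\le C$ by item (i) when $r\le r_0$, and by (11) when $r=1$. It thus suffices to bound $\|G_s(r)\|_1$, which does not depend on $n$. For $r=1$ we use (6). For $r\le r_0$ we use item (i) with one fixed value of $n$, together with the continuity of $K^s_\lambda(r)$. ■

## IV. State estimation

### A. Observer design

The observer receives $y$ and a measured current $u+w$, where $w$ is the sensor error. Its state consists of:

- the retained modes $\hat x_\lambda$, $\lambda\in\mathcal R$;
- an SOC estimate $\hat\theta$;
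- an estimate $\hat h$ of the surface error $H_1u$;
- the states $\eta_1,\dots,\eta_n$ of the filters (8).

Its dimension is thus $n_{\mathcal R}+n+2\le3n+2$. With $\eta_0:=\hat h$ and any $\omega\ge2^n$, its dynamics is

$$\begin{aligned}
\dot{\hat x}_\lambda&=-\lambda\hat x_\lambda+u+w,\\
\dot{\hat\theta}&=u+w+\kappa(\sigma+1)\eta_n,\\
\dot\eta_j&=-(n^2-1)\eta_j+n^2\eta_{j-1},\qquad j=1,\dots,n,\\
\dot{\hat h}&=\frac\omega\ell\,(y-\hat y).
\end{aligned}\tag{15}$$

Let $\hat m_s(r):=\hat\theta+\sum_{\mathcal R}K^s_\lambda(r)\hat x_\lambda$. The estimates are

$$\begin{aligned}
\hat z_s(r)&=\hat m_s(r)\qquad\text{for }r\in[0,r_0],\\
\hat z_1(1)&=\hat m_1(1)+\hat h,\\
\hat z_2(1)&=\hat m_2(1)+\kappa\Big(\hat h-\frac\gamma{n^2}\sum_{j=1}^n\eta_j\Big),\\
\hat y&=U_1(\hat z_1(1))+U_2(\hat z_2(1)).
\end{aligned}\tag{16}$$

Like the observers of [1], this is a linear system driven by $y-\hat y$ through a constant gain. Its right-hand side is globally Lipschitz in the state, so solutions are unique and defined for all positive times.

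**Theorem 2.** Suppose Assumption 1 holds, and let $r_0\in[0,1)$. There are $n_0$, $c$ and $C$, depending only on $\kappa$ and $r_0$, with the following property. For $n\ge n_0$, all initial conditions, all bounded $u$, $v$, $w$ and all $t\ge0$,

$$\begin{aligned}
&|\theta(t)-\hat\theta(t)|+\max_s\sup_{r\in[0,r_0]\cup\{1\}}|z_s(r,t)-\hat z_s(r,t)|\\
&\qquad\le C\Big[(E_0+C_nE_0')\,e^{-\sigma t}+e^{-cn}\|u\|_\infty+\|w\|_\infty+\frac{\|v\|_\infty}\ell\Big].
\end{aligned}\tag{17}$$

Here $E_0:=\max_s\|z_s(\cdot,0)-\hat\theta(0)\|_\infty$, $E_0'$ is the Euclidean norm of the initial observer state without its component $\hat\theta(0)$, and $C_n$ depends only on $n$, $\kappa$ and $r_0$. □

The comparison in (17) is with the PDEs themselves, for arbitrary bounded currents. The rate $\sigma$ is that of the slowest diffusion mode, whatever the OCVs. If the observer starts from an arbitrary SOC guess with its other states at zero, then $E_0'=0$ and all constants in (17) are independent of $n$.

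### B. Proof of Theorem 2

Let $W(t)$ be the bracket in (17), with $c$ small enough and $C_n\ge1$ large enough. We may assume $W>0$, by adding a positive constant that is eventually sent to zero. We write $O(W)$ for a signal bounded by $CW(t)$.

We have $W(t-x)\le e^{\sigma x}W(t)$ for $0\le x\le t$. A filter $\Phi$ with nonnegative impulse response therefore maps signals bounded by $W$ to signals bounded by $\Phi(-\sigma)W$. The filters (8) are of this kind and, for $n$ large,

$$1\le\psi(0)\le\psi(-\sigma)\le2,\qquad T(-\sigma)\le2/n,\qquad|\psi'(-\sigma)|\le C/n.\tag{18}$$

*Step 1: error equations.* Define

$$h:=H_1u,\qquad\bar h:=\frac\omega{p+\omega}h,\qquad\chi:=\theta-\hat\theta,\qquad e:=\hat h-\bar h .$$

By Theorem 1, the following signals are $O(W)$: $h-\bar h$, $\psi\bar h$, $H_2u-\kappa(1-\gamma T)h$, $M_s(r)w$, and $H_s(r)u$ for $r\le r_0$. So are the free responses $z_s^0$ and the contributions of $\hat x_\lambda(0)$ and $\eta_j(0)$, as they decay at rate at least $\sigma$. Subtracting (16) from (5) gives

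$$\begin{aligned}
z_s(r)-\hat z_s(r)&=\chi+O(W)\qquad(r\le r_0),\\
z_1(1)-\hat z_1(1)&=\chi-e+O(W),\\
z_2(1)-\hat z_2(1)&=\chi-\kappa e+\kappa\gamma Te+O(W).
\end{aligned}\tag{19}$$

It thus suffices to prove that $\chi$ and $e$ are $O(W)$. From (15),

$$\dot\chi=-\kappa(\sigma+1)\,\psi e+O(W).\tag{20}$$

By Assumption 1, $y-\hat y=\sum_s\alpha_s(t)\big(z_s(1)-\hat z_s(1)\big)+v$, with measurable $\alpha_s(t)\in[\ell_s,L_s]$. Since $\dot{\bar h}=\omega(h-\bar h)$, we obtain

$$\dot e=-a(t)\big(e-\beta(t)\chi-\zeta\big),\tag{21}$$

where

$$a:=\frac\omega\ell(\alpha_1+\kappa\alpha_2)\ge\omega,\qquad\beta:=\frac{\alpha_1+\alpha_2}{\alpha_1+\kappa\alpha_2}\in\Big[\frac1\kappa,1\Big],\qquad|\zeta|\le\gamma|Te|+CW .$$

*Step 2: averaging.* Fix $t_*>0$. Let $X_1$, $X_2$ and $X_3$ be the essential suprema on $[0,t_*]$ of $|\chi|/W$, $|e|/W$ and $|\dot\chi|/W$, respectively. They are finite. Put

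$$B:=1+\frac{X_2+X_3}n .$$

By (18), $\zeta=O(BW)$ on $[0,t_*]$. Extend $\chi$ by $\chi(0)$ to negative times. Then, for $t\in[0,t_*]$ and $t'\le t$,

$$|\chi(t')-\chi(t)|\le X_3\,(t-t')\,e^{\sigma(t-t')}\,W(t).\tag{22}$$

Redefine $\beta(0):=1$ and $\zeta(0):=e(0)-\chi(0)$, which preserves the bounds above. Solving (21) gives

$$e(t)=\int_{[0,t]}(\beta\chi+\zeta)\,dP_t .$$

Here $P_t$ is the probability measure with density $a(t')\exp(-\int_{t'}^ta)$ and with an atom of mass $\exp(-\int_0^ta)$ at $0$. It satisfies $P_t\{t-t'>x\}\le e^{-\omega x}$. Hence, for $n$ large,

$$\int e^{\sigma(t-t')}dP_t\le\frac\omega{\omega-\sigma}\le2,\qquad\int(t-t')e^{\sigma(t-t')}dP_t\le\frac\omega{(\omega-\sigma)^2}\le\frac Cn .$$

Together with (22), this yields

$$e=\beta_1\chi+O(BW),\qquad\beta_1(t):=\int\beta\,dP_t\in[1/\kappa,1].\tag{23}$$

We now apply $\psi$ to (23). Let $k_\psi$ be its impulse response, and set $\beta_1:=1$ at negative times. Extending the convolution of $k_\psi$ with $\beta_1\chi$ to negative times adds at most $2|\chi(0)|e^{-\sigma t}\le2W(t)$. By (22), replacing $\chi(t-x)$ with $\chi(t)$ in this convolution costs at most $X_3|\psi'(-\sigma)|W(t)$. In view of (18),

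$$\psi e=\beta_2\chi+O(BW),\qquad\beta_2(t):=\int_0^\infty k_\psi(x)\beta_1(t-x)\,dx\in[1/\kappa,2].\tag{24}$$

*Step 3: closing the loop.* By (20) and (24),

$$\dot\chi=-\kappa(\sigma+1)\beta_2\,\chi+O(BW),\qquad\kappa(\sigma+1)\beta_2\ge\sigma+1 .$$

We have $|\chi(0)|e^{-\sigma t}\le W(t)$ and $\int_0^te^{-(\sigma+1)(t-t')}W(t')\,dt'\le W(t)$. Therefore $X_1\le CB$. The same equation and (23) then give

$$X_2+X_3\le CB=C+\frac Cn(X_2+X_3).$$

For $n\ge2C$, it follows that $X_1$, $X_2$ and $X_3$ are bounded independently of $n$ and $t_*$. With (18) and (19), this proves (17). ■

**Remark 1.** The large gain $\omega$ only serves to solve the scalar equation $\hat y=y$ for $\hat h$. This equation has a unique solution, because $\hat y$ increases in $\hat h$ with slope at least $\ell$. It may therefore replace the last line of (15). The proof then applies with $\bar h:=h$ and with $P_t$ the Dirac mass at $t$. □

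## V. Minimal dimension

### A. Main result

We compare (15), (16) with general estimators of dimension $N\ge0$, of the form

$$\dot{\hat x}=\Phi(t,\hat x,u,y),\qquad\hat z_s(r,t)=\Psi_s(r,t,\hat x,u,y),\qquad\hat x(0)\in\mathbb R^N\text{ fixed}.\tag{25}$$

The map $\Phi$ is continuous and locally Lipschitz in $\hat x$, and solutions are assumed to exist for all positive times. The maps $\Psi_s$ are arbitrary. The current is measured exactly. We call (25) a *model* when $\Phi$ and $\Psi_s$ do not depend on $y$.

**Definition 1.** Estimator (25) is *$(\varepsilon,\nu)$-accurate* on a set $\mathcal I$ of initial states of (2) if there is $t_0$ such that

$$|z_s(1,t)-\hat z_s(1,t)|\le\varepsilon\qquad\text{for }t\ge t_0\text{ and }s=1,2,$$

for all initial states in $\mathcal I$, all $\|u\|_\infty\le1$ and all $\|v\|_\infty\le\nu$. We denote by $N(\varepsilon,\nu)$ the least dimension of such an estimator when $\mathcal I$ consists of all initial states with values in $[0,1]$. □

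The next lower bounds hold even when the initial state is known.

**Theorem 3.** Suppose Assumption 1 holds, and let $\mathcal I$ consist of the single state $z_1=z_2\equiv\theta_0$. There is $c>0$, depending only on $\kappa$, such that the following holds.

(i) Suppose $\kappa>1$ and that $U_1$ and $U_2$ are differentiable at $\theta_0$. Fix $\vartheta>0$. For $\varepsilon$ small enough, every $(\varepsilon,\vartheta\varepsilon)$-accurate estimator has $N\ge c\log(1/\varepsilon)$.

(ii) For $\varepsilon$ small enough, every $(\varepsilon,4L\varepsilon)$-accurate estimator has $N\ge c\log^2(1/\varepsilon)$. In particular, so does every $(\varepsilon,0)$-accurate model.

(iii) For $\varepsilon$ small enough, every estimator that meets Definition 1 with $\nu=0$ at all $r\in[0,1]$, and not only at $r=1$, has $N\ge c\log^2(1/\varepsilon)$. □

Item (iii) shows that the restriction $r_0<1$ in Theorem 2 cannot be removed. The two theorems together determine the minimal dimension.

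**Corollary 1.** Suppose Assumption 1 holds. There is $\vartheta_0>0$ such that, for each $\vartheta\in(0,\vartheta_0]$ and all small enough $\varepsilon$,

$$c\log(1/\varepsilon)\le N(\varepsilon,\vartheta\varepsilon)\le C\log(1/\varepsilon)\qquad\text{if }\tau_1\ne\tau_2,$$

and $N(\varepsilon,\vartheta\varepsilon)=0$ if $\tau_1=\tau_2$. □

**Proof.** For the upper bound, start (15) at zero. In (17), take $\vartheta_0\le\ell/(3C)$ and the least $n\ge n_0$ with $Ce^{-cn}\le\varepsilon/3$. The lower bound is Theorem 3(i), since $U_1$ and $U_2$ are both differentiable at almost every $\theta_0\in[0,1]$.

If $\tau_1=\tau_2$, then $|z_1(1,t)-z_2(1,t)|\le Ce^{-\sigma t}$ by (5). The static estimate $(U_1+U_2)^{-1}(y)$ then has error at most $(\|v\|_\infty+CLe^{-\sigma t})/\ell$, which suffices when $\vartheta_0<\ell$. ■

### B. Indistinguishable currents

Let $\mathcal F$ be the space of continuous functions $f:[0,\infty)\to\mathbb R$ such that $e^tf(t)$ is bounded. We regard $f$ as a past current, read backward in time. Define

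$$(Z_sf)(t):=\mathcal Lf(0)+\frac23\sum_{\lambda\in\Lambda_s}\mathcal Lf(\lambda)e^{-\lambda t},\qquad[f]:=\max_s\|Z_sf\|_\infty,\qquad Yf:=\sum_sU_s(\theta_0+Z_sf).$$

By (5) and (6), $\theta_0+Z_sf$ and $Yf$ are the surface concentrations and the noise-free output after the current is switched off.

We use the Borsuk–Ulam theorem in the following form. If $E$ is a finite-dimensional normed space with $\dim E>N$, then every continuous map from a sphere of $E$ centered at $0$ to $\mathbb R^N$ takes the same value at some pair $\pm f$.

**Lemma 4.** Let $\nu>0$, and let $E\subset\mathcal F$ be a finite-dimensional subspace such that

(a) $[f]\ge2\varepsilon\|f\|_\infty$ for all $f\in E$;

(b) $\|Yf-Y(-f)\|_\infty\le\nu$ for all $f\in E$ with $[f]=2\varepsilon$.

Then every estimator that is $(\varepsilon,\nu)$-accurate from the state $\theta_0$ has $N\ge\dim E$. □

**Proof.** By (a), $[\cdot]$ is a norm on $E$, and $\|f\|_\infty\le1$ on the sphere $\Sigma:=\{f\in E:[f]=2\varepsilon\}$. Let $f^{t_1}$ be the truncation of $f$ to $[0,t_1]$, to which we extend the definitions above. We have $[f-f^{t_1}]\le\|f-f^{t_1}\|_{L^1}+C\|f-f^{t_1}\|_\infty$. We can thus fix $t_1\ge t_0$ such that

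$$[f-f^{t_1}]\le\min\{\varepsilon/2,\ \nu/(2L)\}\qquad\text{for all }f\in\Sigma .$$

For $f\in\Sigma$, apply $u(t)=f(t_1-t)$ and $v=0$ on $[0,t_1)$, and $u=0$ from $t_1$ on. Then $z_s(1,t_1+t)=\theta_0+(Z_sf^{t_1})(t)$, and $\hat x(t_1)$ depends continuously on $f$.

Suppose $N<\dim E$. Some pair $\pm f\in\Sigma$ then leads to the same $\hat x(t_1)$. From $t_1$ on, the two noise-free outputs differ by at most $2\nu$, by (b) and the choice of $t_1$. Admissible noises can therefore make both measured outputs equal to their average. The two estimates then coincide for $t\ge t_1$. However, for some $s$ and at some such time, the two surface concentrations differ by more than $2\varepsilon$, because $2[f^{t_1}]\ge3\varepsilon$. This contradicts accuracy. ■

To prove Theorem 3(i), we have to excite modes of the two electrodes independently with a single current, although $\Lambda_1$ and $\Lambda_2$ may have very close or common points. We call $\lambda\in\Lambda_s$ *isolated* if $|\sqrt\lambda-\sqrt{\lambda'}|\ge\lambda^{-2}$ for all $\lambda'\in\Lambda_{\bar s}$.

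**Lemma 5.** Let $\kappa>1$.

(a) Among any three consecutive, sufficiently large points of $\Lambda_s$, at least one is isolated.

(b) For each isolated $\lambda$, there is $f_\lambda\in\mathcal F$ with $|f_\lambda(t)|\le e^{C\sqrt\lambda-t}$ such that $\mathcal Lf_\lambda(\lambda)=1$, and $\mathcal Lf_\lambda$ vanishes at $0$ and at all other points of $\Lambda_1\cup\Lambda_2$. □

Lemma 5 needs no Diophantine condition on $\kappa$. Its proof is deferred to the Appendix.

### C. Proof of Theorem 3(i)

We construct past currents after which the two surface concentrations move while their effects on the voltage almost cancel. Let $\alpha_s:=U_s'(\theta_0)$. Choose $\{i,j\}=\{1,2\}$ with $\alpha_i\le\alpha_j$, so that $\alpha_j>0$.

*Step 1: choice of the modes.* Let $m$ be a large integer, $A:=(150\kappa m)^2$ and $I:=[A,3A/2]$. The square root maps each subinterval of $I$ of length $A/(4m)$ onto an interval longer than $15\kappa$. The gaps of $\sqrt{\Lambda_s}$ are less than $3\pi\kappa/2$. Each such subinterval thus contains three consecutive points of $\Lambda_s$, and hence an isolated one.

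Given $1\le d\le m$, cut $I$ into $2d$ equal pieces and select an isolated point of $\Lambda_s$ in every second piece. The resulting points $\lambda_1<\dots<\lambda_d$ satisfy $|\lambda_k-\lambda_l|\ge|k-l|A/(4d)$. Therefore

$$\prod_{l\ne k}|\lambda_k-\lambda_l|\ge\Big(\frac A{4d}\Big)^{d-1}(k-1)!\,(d-k)!\ge\Big(\frac A{8d}\Big)^{d-1}(d-1)!\ge\Big(\frac A{22}\Big)^{d-1}.\tag{26}$$

In this way we select a set $\mathcal S_j\subset\Lambda_j$ of $m$ points and a set $\mathcal S_i\subset\Lambda_i$ of $d:=\lfloor m/20\rfloor$ points.

*Step 2: a bound on the coefficients.* Let $g(t):=\sum_{\lambda\in\mathcal S_i}a_\lambda e^{-\lambda t}$ with real $a_\lambda$. For $\lambda'>0$, the operator

$$g\mapsto g-2\lambda'\int_0^\infty e^{-\lambda'x}g(\cdot+x)\,dx$$

has norm at most $3$ for $\|\cdot\|_\infty$, and it multiplies $e^{-\lambda t}$ by $(\lambda-\lambda')/(\lambda+\lambda')$. Apply it for all $\lambda'\in\mathcal S_i\setminus\{\lambda\}$. By (26) and $\lambda+\lambda'\le3A$, we get $|a_\lambda|\le198^{d-1}\|g\|_\infty$. Hence

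$$|a|_1\le400^d\|g\|_\infty\le2^{m/2}\|g\|_\infty.\tag{27}$$

*Step 3: cancellation by the other electrode.* Let $Q_\mu$, $\mu\in\mathcal S_j$, be the Lagrange basis polynomials for the nodes $\mathcal S_j$. By (26), $|Q_\mu|\le11^{m-1}$ on $I$. For $\lambda\in I$ and $t\ge0$, the Lagrange remainder formula gives

$$\Big|e^{-\lambda t}-\sum_\mu Q_\mu(\lambda)e^{-\mu t}\Big|\le\frac{t^me^{-At}}{m!}\Big(\frac A2\Big)^m\le2^{-m}.$$

Put $\tilde a_\mu:=\sum_\lambda a_\lambda Q_\mu(\lambda)$ and $\tilde g(t):=\sum_\mu\tilde a_\mu e^{-\mu t}$. By (27),

$$\|g-\tilde g\|_\infty\le2^{-m/2}\|g\|_\infty,\qquad|\tilde a|_1\le e^{Cm}\|g\|_\infty.\tag{28}$$

*Step 4: the currents.* Define

$$f:=\frac32\Big(\sum_{\lambda\in\mathcal S_i}a_\lambda f_\lambda-\frac{\alpha_i}{\alpha_j}\sum_{\mu\in\mathcal S_j}\tilde a_\mu f_\mu\Big).$$

An isolated point belongs to only one of the two spectra, so $Z_if=g$ and $Z_jf=-(\alpha_i/\alpha_j)\tilde g$. As $a$ varies, these functions $f$ form a space $E$ of dimension $d$. Lemma 5(b), (27) and (28) give

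$$\|f\|_\infty\le e^{C_1m}\|g\|_\infty\le e^{C_1m}[f],$$

where $C_1$ depends only on $\kappa$. We take $m:=\lfloor C_1^{-1}\log(1/(2\varepsilon))\rfloor$, so that condition (a) of Lemma 4 holds.

If $[f]=2\varepsilon$, differentiability at $\theta_0$ gives

$$Yf-Y(-f)=2\alpha_i(g-\tilde g)+o(\varepsilon)\qquad\text{as }\varepsilon\to0,$$

uniformly in $t$ and $f$. By (28), the whole right-hand side is $o(\varepsilon)$. Condition (b) therefore holds with $\nu=\vartheta\varepsilon$ for small $\varepsilon$, and Lemma 4 yields $N\ge\lfloor m/20\rfloor\ge c\log(1/\varepsilon)$. ■

### D. Proof of Theorem 3(ii) and (iii)

We use geometrically spaced modes, in the spirit of [11]. Let $k_1:=m$, $k_{j+1}:=\lceil(1+1/m)k_j\rceil$, and $\lambda_j:=\mu_{k_j}^2\in\Lambda_2$ for $1\le j\le m^2$.

Since $k_{j+1}\le(1+2/m)k_j$, we have $\lambda_j\le e^{Cm}$. Since $\mu_{k_{j+1}}-\mu_{k_j}\ge\pi k_j/m\ge\mu_{k_j}/(2m)$, we have $\lambda_{j+1}/\lambda_j\ge1+1/m$. Consequently,

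$$\delta_j:=\prod_{l\ne j}\frac{|\lambda_j-\lambda_l|}{\lambda_j+\lambda_l}\ge\prod_{l\ge1}\tanh^2\frac l{4m}\ge\exp\Big(8m\int_0^\infty\log\tanh x\,dx\Big)\ge e^{-Cm}.$$

Let $E$ be the space of functions $f=\sum_ja_je^{-\lambda_jt}$, which has dimension $m^2$. The distance in $L^2(0,\infty)$ from $e^{-\lambda_jt}$ to the span of the other exponentials equals $\delta_j/\sqrt{2\lambda_j}$ [20, Section 4.2]. Hence $\|f\|_{L^2}\ge e^{-Cm}|a|_1$. As $\|f\|_{L^2}^2=\sum_ja_j\mathcal Lf(\lambda_j)$, we deduce

$$\max_j|\mathcal Lf(\lambda_j)|\ge e^{-Cm}|a|_1.\tag{29}$$

Also, $\|f\|_\infty\le|a|_1$ and $\|f\|_{L^1}\le|a|_1$.

*Item (ii).* By (29),

$$|a|_1\,[f]\ge\int_0^\infty f\,Z_2f\,dt=\mathcal Lf(0)^2+\frac23\sum_{\lambda\in\Lambda_2}\mathcal Lf(\lambda)^2\ge e^{-Cm}|a|_1^2 .$$

Thus $[f]\ge e^{-Cm}\|f\|_\infty$, and condition (a) of Lemma 4 holds for $m=\lfloor c\log(1/\varepsilon)\rfloor$. Condition (b) holds with $\nu=4L\varepsilon$ by Assumption 1. Therefore $N\ge m^2$. The statement on models follows because their accuracy does not depend on $v$.

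*Item (iii).* For $|a|_1=1$, apply the current used in the proof of Lemma 4, with $v=0$. Testing (2) against an eigenfunction gives

$$3\int_0^1\big(z_2(r,t_1)-\theta_0\big)\frac{\sin(\mu_kr)}{r\sin\mu_k}\,r^2dr=\mathcal Lf^{t_1}(\mu_k^2).$$

Since $|\sin\mu_k|>3/4$, the left-hand side is at most $2\|z_2(\cdot,t_1)-\theta_0\|_\infty$ in modulus. For $t_1\ge t_0$ large and $m=\lfloor c\log(1/\varepsilon)\rfloor$, (29) thus yields

$$\|z_2(\cdot,t_1)-\theta_0\|_\infty\ge e^{-Cm}>\varepsilon\qquad\text{whenever }|a|_1=1 .$$

Suppose $m^2>N+1$. By the Borsuk–Ulam theorem, some pair $\pm f$ leads to the same $(\hat x(t_1),y(t_1))\in\mathbb R^{N+1}$. As $u(t_1)=0$, it leads to the same estimated profile. The two true profiles have opposite deviations from $\theta_0$, so they differ by more than $2\varepsilon$ at some radius. This is a contradiction, and hence $N\ge m^2-1$. ■

## VI. Case study

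We check the hypotheses on the 6 Ah graphite/NCA cell of [1]. Its diffusion times are about $2703$ s for the positive electrode and $5000$ s for the negative one, so $\kappa\approx1.36>1$. The slope bounds reported in [1] give $\ell_1\approx0.139$ V and $\ell_2\approx0.004$ V, so Assumption 1 holds. Theorem 2 and Corollary 1 therefore apply to the SPM of this cell. The transient in (17) has time constant $\tau_2/\sigma\approx248$ s.

These results are asymptotic. We have not evaluated $n_0$, $c$ and $C$, and we report no simulation or experiment. In particular, we do not claim that (15), (16) outperforms the seven-state observer of [1] at equal dimension, or at the noise levels considered there.

## VII. Conclusion

We have determined the order of the minimal observer dimension for the SPM with known constant parameters, OCVs satisfying Assumption 1 and distinct diffusion times. With voltage noise at most a small multiple of $\varepsilon$, order $\log(1/\varepsilon)$ states are necessary and sufficient to track both surface concentrations within $\varepsilon$ for all currents of bounded amplitude. A model needs at least order $\log^2(1/\varepsilon)$ states. The optimal order is reached by correcting a small model so that its remaining error can be read from the voltage. Sharp constants, electrolyte dynamics and concentration-dependent diffusivities remain open.

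## Appendix: Proof of Lemma 5

*Item (a).* Let $\varrho:=\sqrt{b_s/b_{\bar s}}\ne1$ and $\Theta(x):=x-\arctan x$. The function $\Theta$ is 1-Lipschitz, and $\Theta(\mu_l)=l\pi$. If $b_s\mu_k^2$ is not isolated, then $|\varrho\mu_k-\mu_l|=O(k^{-4})$ for some $l$. In that case $\Theta(\varrho\mu_k)$ lies within $O(k^{-4})$ of $\pi\mathbb Z$.

Put $x_k:=(k+\frac12)\pi=\mu_k+\arctan(1/\mu_k)$. By the inverse function theorem, $1/\mu_k$ is an analytic function of $1/x_k$ near $0$, with derivative $1$ at $0$. Hence, for $k$ large,

$$\Theta(\varrho\mu_k)=\varrho x_k-\frac\pi2+\arctan\frac1{\varrho\mu_k}-\varrho\arctan\frac1{\mu_k}=\varrho x_k-\frac\pi2+R(1/x_k),$$

where $R$ is analytic near $0$ and $R'(0)=\varrho^{-1}-\varrho\ne0$. The second difference of this sequence at $k$ is therefore

$$2\pi^2R'(0)\,x_k^{-3}+O(k^{-4}).$$

For large $k$, its distance to $\pi\mathbb Z$ is at least $ck^{-3}$. If none of the points with indices $k-1$, $k$, $k+1$ were isolated, this distance would be $O(k^{-4})$, which is impossible for large $k$.

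*Item (b).* Consider the convergent product

$$B_\lambda(p):=\prod_{\lambda'\in(\Lambda_1\cup\Lambda_2)\setminus\{\lambda\}}\frac{\lambda'-p}{\lambda'+p}.$$

For $\operatorname{Re}p\ge-1$, it is analytic and $|B_\lambda(p)|\le\prod(\lambda'+1)/(\lambda'-1)\le C$. Moreover,

$$-\log|B_\lambda(\lambda)|=\sum_{\lambda'}\phi\big(\sqrt{\lambda'/\lambda}\big),\qquad\phi(x):=\log\frac{1+x^2}{|1-x^2|}.$$

The function $\phi$ increases on $(0,1)$, decreases on $(1,\infty)$ and is integrable on $(0,\infty)$.

Split the sum according to the spectrum containing $\lambda'$ and the side of $\lambda$ on which $\lambda'$ lies. In each of the four parts, the term nearest to $\lambda$ is at most $C\log\lambda$, because $|\sqrt\lambda-\sqrt{\lambda'}|\ge\lambda^{-2}$. The numbers $\sqrt{\lambda'}$ in one part are at least $\pi$ apart. By monotonicity, the remaining terms thus add up to at most $(\sqrt\lambda/\pi)\int_0^\infty\phi$. It follows that $|B_\lambda(\lambda)|\ge e^{-C\sqrt\lambda}$.

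The function

$$p\mapsto\frac p\lambda\Big(\frac{\lambda+2}{p+2}\Big)^3\frac{B_\lambda(p)}{B_\lambda(\lambda)}$$

takes the required values and is real for real $p$. For $\operatorname{Re}p\ge-1$, it is analytic and bounded by $e^{C\sqrt\lambda}(1+|p|)^{-2}$. Laplace inversion along $\operatorname{Re}p=-1$ shows that it is the transform of a continuous real function $f_\lambda$ on $[0,\infty)$ with $|f_\lambda(t)|\le e^{C\sqrt\lambda-t}$. ■

## References

[1] M. Khalil, R. Postoyan and S. Raël, "Enhancing accuracy of finite-dimensional models for lithium-ion batteries, observer design and experimental validation," arXiv:2308.08844, 2023.

[2] S. Dey, B. Ayalew and P. Pisu, "Nonlinear robust observers for state-of-charge estimation of lithium-ion cells based on a reduced electrochemical model," *IEEE Trans. Control Syst. Technol.*, 2015.

[3] P. Blondel, R. Postoyan, S. Raël, S. Benjamin and P. Desprez, "Nonlinear circle-criterion observer design for an electrochemical battery model," *IEEE Trans. Control Syst. Technol.*, 2019.

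[4] D. Zhang, L. D. Couto and S. J. Moura, "Electrode-level state estimation in lithium-ion batteries via Kalman decomposition," *IEEE Control Syst. Lett.*, 2021.

[5] S. J. Moura, N. A. Chaturvedi and M. Krstić, "PDE estimation techniques for advanced battery management systems, Part I: SOC estimation," *American Control Conference*, 2012.

[6] S. Tang, L. Camacho-Solorio, Y. Wang and M. Krstić, "State-of-charge estimation from a thermal-electrochemical model of lithium-ion batteries," *Automatica*, 2017.

[7] H. Lhachemi and C. Prieur, "Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement," arXiv:2108.10664, 2021.

[8] V. Natarajan and L. Paunonen, "Reduced-order control of parabolic systems with unbounded input and output operators," arXiv:2612.43405.

[9] M. F. Shakib, M. Khalil and R. Postoyan, "Low-dimensional observer design for stable linear systems by model reduction," arXiv:2508.00609, 2025.

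[10] D. G. Luenberger, "Observers for multivariable systems," *IEEE Trans. Autom. Control*, 1966.

[11] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, 1964.

[12] D. Ingerman, V. Druskin and L. Knizhnerman, "Optimal finite difference grids and rational approximations of the square root I. Elliptic problems," *Comm. Pure Appl. Math.*, 2000.

[13] J. Moon, "Koopman spectral reduced-order modeling of spherical diffusion in lithium-ion batteries," arXiv:2609.09665, 2026.

[14] A. Astolfi, "Model reduction by moment matching for linear and nonlinear systems," *IEEE Trans. Autom. Control*, 2010.

[15] J. C. Forman, S. Bashash, J. L. Stein and H. K. Fathy, "Reduction of an electrochemistry-based Li-ion battery model via quasi-linearization and Padé approximation," *J. Electrochem. Soc.*, 2011.

[16] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 1935.

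[17] R. A. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, 1989.

[18] H. O. Fattorini and D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Arch. Rational Mech. Anal.*, 1971.

[19] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.

[20] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
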